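# Function values and the limits of quadratic convergence for multiobjective quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The Huang BFGS (H-BFGS) update uses function values to estimate curvature one order more accurately than the BFGS and self-scaling BFGS (SS-BFGS) updates. This paper studies how much this information can accelerate multiobjective optimization. We consider $m\le n$ smooth objectives of $n$ variables with positive definite Hessians, and local convergence near regular efficient solutions (affinely independent gradients and positive multipliers). Methods are deterministic and evaluate the objectives and their gradients at one point per iteration. If $n=m$, then H-BFGS converges R-quadratically, whereas the best order guaranteed by BFGS and SS-BFGS is $(1+\sqrt5)/2$. Two lower bounds, valid for methods with unlimited memory, show that function values and the condition $n=m$ are both necessary. No method that ignores function values is R-quadratic on all such problems, and for $n>m$ no method guarantees an order above $1.98$. For $n=m$, the supremum of the attainable orders is exactly $1+\sqrt2$.

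**Keywords** Quasi-Newton methods · Multiobjective optimization · Modified secant equation · Order of convergence · Lower bounds

**Mathematics Subject Classification** 90C29 · 90C53 · 90C60

## 1 Introduction

A multiobjective optimization problem asks for the simultaneous minimization of several functions. Since the objectives usually conflict, one looks for efficient solutions, at which no objective can be improved without worsening another. Such solutions can be computed without choosing weights in advance, for example by the steepest descent method of Fliege and Svaiter (2000) or the Newton method of Fliege et al. (2009). The latter converges quadratically, but it needs the Hessian of every objective.

Qu et al. (2011) and Povalej (2014) replaced these Hessians by BFGS approximations. Morovati et al. (2018) added two further methods, SS-BFGS and H-BFGS, and compared all three with and without the Armijo line search. Their argument for H-BFGS is an estimate of Zhang et al. (1999): function values reduce the error in the curvature along the last step $s$ from $O(\|s\|^3)$ to $O(\|s\|^4)$. With the line search, H-BFGS was the fastest method in their experiments. Their convergence theorem, however, assumes that the generated matrices stay close to the Hessians, and it gives the same linear rate for all three updates.

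Superlinear convergence of multiobjective BFGS-type methods has since been proved by Prudente and Souza (2022) and, for an update based on function values, by Yang (2024). These results give no order of convergence above one. For a single objective, Yuan (1984) and Liu et al. (2026) showed that BFGS guarantees no Q-order above one, even with exact line searches.

This paper asks whether the extra accuracy of the Huang update improves the order of convergence, and how much more any use of function values could achieve. Table 1 gives the answers. They concern deterministic methods near regular efficient solutions of smooth problems with positive definite Hessians. A first-order method sees function values and gradients at one point per iteration, and a gradient method sees only the gradients.

**Table 1** Guaranteed local R-orders for $m$ objectives and $n$ variables

| Method | $n=m$ | $n>m$ |
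|---|---|---|
| BFGS, SS-BFGS | exactly $(1+\sqrt5)/2$ | none above $1$ |
| H-BFGS | exactly $2$ | none above $1$ |
| All gradient methods | supremum $2$, not attained | at most $1.98$ |
| All first-order methods | supremum $1+\sqrt2$ | at most $1.98$ |

In this setting, quadratic convergence without second derivatives is therefore possible if and only if $n=m$ and function values are used. H-BFGS then achieves it, starting from identity matrices and with no assumption on the later matrices.

For $m=n=1$ the numbers in Table 1 are classical. They are the orders, or limiting orders, of the secant method and of interpolation methods (Traub 1964; Tamir 1979). The cubic curvature estimate in H-BFGS goes back to Biggs (1971). Brent et al. (1973) proved that the order of derivative-free scalar root finding cannot exceed $2$, and our lower bounds follow their idea of adding perturbations that vanish at the points already used. Woźniakowski (1974) studied the maximal order of stationary iterations for general systems of equations, where the Jacobian need not be symmetric and no objective values are available.

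To our knowledge, the attainable orders for $m=n\ge2$ and the strict separation of H-BFGS from all gradient methods are new. The bound below $2$ for $n>m$ appears to be new even for one objective.

Section 2 contains the definitions and a local description of the efficient set. Section 3 determines the orders of the three quasi-Newton methods. Section 4 proves the lower bounds, and Section 5 shows that they are sharp for $n=m$. Section 6 discusses the results.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m),\quad 1\le m\le n .$$

The Jacobian of $F$ is $JF$, the Hessian of $F_j$ is $HF_j$, and $\mathbf 1\in\mathbb R^m$ is the vector of ones. Norms are Euclidean. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

We call $F$ *admissible* if it is of class $C^\infty$ and $HF_j(x)\succ0$ for all $j$ and $x$. The efficient set $X^*$ of an admissible function consists of the points $x$ with $JF(x)^T\lambda=0$ for some $\lambda\ge0$ with $\mathbf 1^T\lambda=1$ (Fliege et al. 2009; Morovati et al. 2018, Theorems 1 and 4). For a sequence $\{x_k\}$ we put $e_k=\operatorname{dist}(x_k,X^*)$.

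**Definition 1** A point $x^*\in X^*$ is *regular* if $\nabla F_1(x^*),\dots,\nabla F_m(x^*)$ are affinely independent and all components of its multiplier $\lambda^*$ are positive.

At a regular point, the kernel of $JF(x^*)$ has dimension $n-m+1$.

**Definition 2** A *first-order method* is a deterministic rule that computes $x_k$ from $x_0$ and the data $F(x_i)$, $JF(x_i)$, $i<k$. It is a *gradient method* if it does not use the values $F(x_i)$. Every evaluated point counts as an iterate. A method that stops is regarded as repeating its last point.

**Definition 3** For given $m$ and $n$, a method *has order* $\rho>1$ if the following holds for every admissible $F$ and every regular $x^*$. For each $x_0$ in some neighbourhood of $x^*$, there are $c,C>0$ such that $e_k\le C\exp(-c\rho^k)$ for all $k$. A method of order $2$ is called *R-quadratic*.

When $n=m$, the efficient set is locally described by one equation.

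**Lemma 1** *Let $F$ be admissible, $n=m$, and $x^*$ regular. For $x$ near $x^*$ and unit vectors $\xi$ near the kernel of $JF(x^*)$, the matrix*

$$M(x)=\begin{pmatrix}JF(x)&-\mathbf 1\\ \xi^T&0\end{pmatrix}$$

*has a bounded inverse. The equations*

$$JF(x)v=\phi\mathbf 1,\quad \xi^Tv=1,\qquad JF(x)^T\lambda=\phi\,\xi,\quad \mathbf 1^T\lambda=1 \tag{1}$$

*define smooth functions $v(x)$, $\phi(x)$ and $\lambda(x)>0$. Moreover, uniformly in $\xi$,*

$$\xi^T\nabla\phi(x)\asymp1,\qquad |\phi(x)|\asymp\operatorname{dist}(x,X^*).$$

*Proof* First let $x=x^*$ and let $\xi$ span the kernel. If $M(x^*)(d,\alpha)=0$, then multiplying the first block by $\lambda^{*T}$ gives $\alpha=0$. Hence $d$ is both parallel and orthogonal to $\xi$, so $d=0$. Thus $M$ is invertible there, and also nearby.

The two pairs of equations in (1) are linear systems with matrices $M$ and $M^T$. They give the same $\phi$, namely $\lambda^TJF\,v$. Since $\lambda(x^*)=\lambda^*$, we have $\lambda(x)>0$ nearby.

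If $\phi(x)=0$, then $x\in X^*$ by (1). Conversely, if $x\in X^*$ has multiplier $\mu$, then $\phi(x)=\mu^TJF(x)v(x)=0$. Differentiating $JF\,v=\phi\mathbf 1$ and multiplying by $\lambda^{*T}$ gives

$$\nabla\phi(x^*)=\sum_j\lambda_j^*HF_j(x^*)\,v(x^*).$$

Since $v(x^*)$ is close to $\xi$, the derivative $\xi^T\nabla\phi$ is positive and bounded away from zero near $x^*$. The last assertion follows. □

All our examples use the lifting of Sampaio (2025). Let $1\le r\le n-m+1$ and write $x=(z,z')\in\mathbb R^r\times\mathbb R^{n-r}$. Choose affinely independent points $a_1,\dots,a_m\in\mathbb R^{n-r}$ with sum zero, and put

$$F_j(z,z')=f(z)+\tfrac12\|z'-a_j\|^2 . \tag{2}$$

Suppose that $f$ is smooth, has a positive definite Hessian, and has minimizer $c$. Then $F$ is admissible, $X^*=\{c\}\times\operatorname{conv}\{a_1,\dots,a_m\}$, and $(c,0)$ is regular.

## 3 Quasi-Newton methods

### 3.1 The three methods

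We recall the methods of Morovati et al. (2018), with stopping tolerance zero. They keep a positive definite matrix $B_k^j$ for each objective, starting from $B_0^j=I$. The direction $d_k$ and the number $\alpha_k$ are the minimizer and the optimal value of

$$\min_{d\in\mathbb R^n}\ \max_j\ \nabla F_j(x_k)^Td+\tfrac12d^TB_k^jd . \tag{3}$$

The next iterate is $x_{k+1}=x_k+t_kd_k$, with $t_0=1$. Without a line search, $t_k=1$ for all $k$. With the Armijo line search, $t_k$ for $k\ge1$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$F_j(x_k+t_kd_k)\le F_j(x_k)+\sigma t_k\alpha_k\quad\text{for all }j,$$

where $\sigma\in(0,1)$ is fixed.

Put $s_k=x_{k+1}-x_k$ and $y_k^j=\nabla F_j(x_{k+1})-\nabla F_j(x_k)$. With indices omitted, the BFGS and SS-BFGS updates are

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\qquad 
B^+=\frac{s^Ty}{s^TBs}\Big(B-\frac{Bss^TB}{s^TBs}\Big)+\frac{yy^T}{s^Ty}. \tag{4}$$

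H-BFGS is the BFGS update with $y$ replaced by

$$\hat y=\Big(1+\frac{\theta}{s^Ty}\Big)y,\qquad 
\theta=6\big(F_j(x_k)-F_j(x_{k+1})\big)+3\big(\nabla F_j(x_k)+\nabla F_j(x_{k+1})\big)^Ts .$$

A safeguard keeps the factor $1+\theta/s^Ty$ at or above a fixed number in $(0,1)$.

**Lemma 2** (Zhang et al. 1999) *For $F_j\in C^4$, uniformly on bounded sets,*

$$\theta=O(\|s\|^3),\qquad s^Ty+\theta=s^THF_j(x_{k+1})s+O(\|s\|^4).$$

*The last remainder vanishes if $F_j$ is a cubic polynomial along the step.*

In particular, the safeguard is inactive for short steps near $x^*$.

### 3.2 Convergence analysis

Lemma 2 concerns the direction of the previous step only. The next lemma shows that, for $n=m$, only one direction matters.

**Lemma 3** *In the setting of Lemma 1, fix $0<a<b$. Let $x$ be sufficiently close to $x^*$, and let $d$ and $\alpha$ be given by (3) at $x$, with $aI\preceq B^j\preceq bI$. Then*

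$$\|d\|\asymp|\phi(x)|,\qquad \alpha\le-\tfrac a2\|d\|^2,\qquad d=(\xi^Td)\,v(x)+O(\|d\|^2), \tag{5}$$

$$|\phi(x+d)|\le C\|d\|\Big(\|d\|+\max_j\big|v(x)^T\big(B^j-HF_j(x)\big)v(x)\big|\Big). \tag{6}$$

*Proof* Let $\mu\ge0$, $\mathbf 1^T\mu=1$, be a multiplier of (3), and put $B_\mu=\sum_j\mu_jB^j$. The optimality conditions are

$$JF(x)^T\mu+B_\mu d=0,\qquad \nabla F_j(x)^Td+\tfrac12d^TB^jd\le\alpha, \tag{7}$$

with equality when $\mu_j>0$. They give $\alpha=-\frac12d^TB_\mu d$.

Averaging the inequalities with the weights $\lambda_j(x)$ yields $\phi(x)\xi^Td+\frac a2\|d\|^2\le0$, so $\|d\|\le2|\phi(x)|/a$. Multiplying the equation in (7) by $v(x)^T$ yields $\phi(x)=-v(x)^TB_\mu d$. Hence $\|d\|\asymp|\phi(x)|$.

By (1) and (7), $M(x)^T(\mu-\lambda(x),0)=O(\|d\|)$. Thus $\mu>0$, and all inequalities in (7) are equalities. Consequently,

$$M(x)(d,\alpha)=(0,\xi^Td)+O(\|d\|^2).$$

Since $M(x)(v(x),\phi(x))=(0,1)$, this proves (5).

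Finally, (1), (7) and (5) give

$$\begin{aligned}\phi(x+d)&=v(x+d)^T\sum_j\mu_j\big(\nabla F_j(x+d)-\nabla F_j(x)-B^jd\big)\\
&=(\xi^Td)\sum_j\mu_j\,v(x)^T\big(HF_j(x)-B^j\big)v(x)+O(\|d\|^2),\end{aligned}$$

which implies (6). □

**Theorem 1** *Let $F$ be admissible, $n=m$, and $x^*$ regular. If $x_0$ is sufficiently close to $x^*$, then each of the three methods takes only unit steps, with or without the line search, and stops at or converges to an efficient solution. For $k\ge1$,*

$$e_{k+1}\le Ce_ke_{k-1}\quad\text{for BFGS and SS-BFGS},$$

$$e_{k+1}\le Ce_k(e_k+e_{k-1}^2)\quad\text{for H-BFGS}.$$

*Hence, for $n=m$, BFGS and SS-BFGS have order $(1+\sqrt5)/2$, and H-BFGS is R-quadratic.*

*Proof* Let $\xi$ span the kernel of $JF(x^*)$. Put $u_k=s_k/\xi^Ts_k$ and $w_k^j=y_k^j/\xi^Ts_k$, with $\hat y_k^j$ in place of $y_k^j$ for H-BFGS. Each update has the form $B_{k+1}^j=\Phi(B_k^j,u_k,w_k^j)$. The map $\Phi$ is smooth and has positive definite values on $\{B\succ0,\ u^Tw>0\}$, and

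$$\Phi(B,u,w)u=w,\qquad \Phi(B,u,Bu)=B. \tag{8}$$

Put $\bar B^j=\Phi(I,\xi,HF_j(x^*)\xi)$. Choose $0<a<1<b$ so that the spectra of all $\bar B^j$ lie in $(a,b)$.

We show by induction that the iterates stay in the neighbourhood of Lemma 3, the spectra stay in $[a,b]$, and all steps are unit steps. The constants below do not depend on $k$ or $x_0$. For a unit step to which Lemma 3 applies, (5) and Lemma 2 give

$$\|s_i\|\asymp e_i,\quad e_{i+1}=O(e_i),\quad u_i=v(x_{i+1})+O(e_i),\quad w_i^j=HF_j(x_{i+1})u_i+O(e_i). \tag{9}$$

In particular, $B_1^j\to\bar B^j$ as $x_0\to x^*$.

Let $k\ge1$ and $E^j=B_k^j-HF_j(x_k)$. By (8) and (9), $E^ju_{k-1}=O(e_{k-1})$. Therefore

$$E^jv(x_k)=O(e_{k-1}),\qquad E^jd_k=O(e_{k-1}\|d_k\|). \tag{10}$$

Taylor's formula gives $F_j(x_k+d_k)-F_j(x_k)\le\alpha_k+O(e_{k-1}\|d_k\|^2)$. By (5), the Armijo rule accepts the unit step when $e_{k-1}$ is small.

By (6) and (10), $e_{k+1}=O(e_ke_{k-1})$. Moreover, $w_k^j-B_k^ju_k=O(e_{k-1})$, so (8) implies $B_{k+1}^j-B_k^j=O(e_{k-1})$.

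For small $e_0$ it follows that $e_{i+1}\le e_i/2$ for $1\le i\le k$, and hence $\sum_{i\le k+1}e_i=O(e_0)$. Thus $x_{k+1}=x_0+O(e_0)$ and $B_{k+1}^j=B_1^j+O(e_0)$. This closes the induction and proves convergence and the first estimate.

For H-BFGS, Lemma 2 also gives $u_{k-1}^TE^ju_{k-1}=O(e_{k-1}^2)$. Write $v(x_k)=u_{k-1}+\Delta$, where $\Delta=O(e_{k-1})$. Then

$$v(x_k)^TE^jv(x_k)=u_{k-1}^TE^ju_{k-1}+2\Delta^TE^ju_{k-1}+\Delta^TE^j\Delta=O(e_{k-1}^2),$$

and (6) gives the second estimate.

The first estimate is a Fibonacci inequality for $-\ln(Ce_k)$. The second shows that $\bar e_k=\max\{e_k,e_{k-1}^2\}$ satisfies $\bar e_{k+1}=O(\bar e_k^2)$. The stated orders follow. □

### 3.3 Sharpness of the orders

**Theorem 2** *With or without the line search, the orders in Theorem 1 cannot be increased. If $n>m$, none of the three methods has an order above $1$, even on quadratic problems.*

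*Proof* Use (2) with $z_0'=0$. By induction, $z_k'=0$, and all $B_k^j$ equal one block diagonal matrix whose second block is a multiple of $I$. Indeed, (3) then separates, and its $z'$-part is minimized at zero because $\sum_ja_j=0$. The $z$-components therefore follow the single objective method for $f$.

For $n=m$, take $r=1$ and $f(z)=z^2/2+z^3/6$ near zero. Then $z_1=-z_0^2/2$. The updates (4) give the secant method, and by Lemma 2 H-BFGS gives Newton's method. Thus, respectively,

$$z_{k+1}=\frac{z_kz_{k-1}}{2+z_k+z_{k-1}},\qquad z_{k+1}=\frac{z_k^2}{2+2z_k}.$$

For every small $z_0\neq0$, the quantity $-\ln|z_k|$ is $O\big(((1+\sqrt5)/2)^k\big)$ in the first case and $O(2^k)$ in the second.

For $n>m$, we use a planar recursion of the kind studied by Powell (1986). Take $r=2$ and $f(z)=\frac12z^T\operatorname{diag}(1,1/b_0)z$, where $b_0\ne1$ is close to $1$. On this function H-BFGS coincides with BFGS. After a linear change of variables, $f(z)=\frac12\|z\|^2$ and $B_0=\operatorname{diag}(1,b_0)$. Put $s_{-1}=(1,0)^T$.

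Consider unit steps. The matrix $B_k$ has the eigenvalue $1$ along $s_{k-1}$. Let $b_k$ be its other eigenvalue, and let $\vartheta_k$ be the acute angle between the lines spanned by $s_{k-1}$ and $s_k$. The vector $z_{k+1}=(I-B_k)s_k$ is orthogonal to $s_{k-1}$. Using this fact and taking determinants in (4), we obtain

$$\|z_{k+1}\|=|1-b_k|\,\|s_k\|\sin\vartheta_k,\quad 
b_{k+1}=\frac{b_k}{(\cos^2\vartheta_k+b_k\sin^2\vartheta_k)^{\gamma}},\quad 
\tan\vartheta_{k+1}=\frac{\cot\vartheta_k}{b_{k+1}},$$

where $\gamma=1$ for BFGS and $\gamma=2$ for SS-BFGS. In particular,

$$\ln b_{k+1}=(1-\gamma\sin^2\vartheta_k)\ln b_k+O(\ln^2b_k).$$

Choose $z_0$, of arbitrarily small norm, with $\vartheta_0=\pi/6$. At the angles $\pi/6$ and $\pi/3$ we have $|1-\gamma\sin^2\vartheta|\in[\frac14,\frac34]$. For $b_0$ sufficiently close to $1$, induction therefore gives

$$\tfrac15\le\frac{|\ln b_{k+1}|}{|\ln b_k|}\le\tfrac45,\qquad 
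\big|\ln\tan\vartheta_k-(-1)^k\ln\tan\vartheta_0\big|\le\sum_{i=1}^k|\ln b_i|\le4|\ln b_0| .$$

All $B_k$ are close to the Hessian, so the Armijo rule accepts these steps. Finally, $\|z_{k+1}\|\ge c\,5^{-k}\|z_k\|$ for some $c>0$. Hence $-\ln e_k=O(k^2)$. □

## 4 Lower bounds for first-order methods

The following bounds do not depend on an update formula. The method may store all earlier data and place its iterates anywhere.

**Theorem 3** *Let $1\le m\le n$ and $0<\delta\le1/100$. Fix a first-order method and a starting point. In each of the following cases there are an admissible $F$ of the form (2), with $\|HF_j(x)-I\|\le\delta$ for all $j$ and $x$, and a constant $C$ such that the stated bound holds for all $k$.*

1. *For a gradient method, $e_k\ge\exp\big(-C\,2^k/(k+1)\big)$.*
2. *For any first-order method, $e_k\ge\exp\big(-C(1+\sqrt2)^k\big)$.*
3. *For any first-order method with $n>m$, $e_k\ge\exp\big(-C\cdot1.98^k\big)$.*

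The proof occupies Sections 4.1–4.3.

### 4.1 The common construction

We use (2), with $r=1$ in Parts 1 and 2 and $r=2$ in Part 3. Let $z_k$ be the $z$-component of $x_k$.

Start with $f_0(z)=\frac12\|z\|^2$. After the method has chosen $x_k$, we choose a smooth function $p_k$, put $f_{k+1}=f_k+p_k$, and answer the query with $f_{k+1}$ in place of $f$. We require that $\nabla p_k$ vanish at $z_0,\dots,z_{k-1}$. In Parts 2 and 3, $p_k$ must vanish there too.

The series $\sum_kp_k$ will converge locally uniformly with all derivatives, and will satisfy $\sum_k\sup\|Hp_k\|\le\delta$. Thus $f=f_0+\sum_kp_k$ has the required Hessian bound, and the method generates the same iterates on $f$.

Let $c_k$ and $c_\infty$ be the minimizers of $f_k$ and $f$. We will have

$$\|\nabla p_k(c_k)\|=\epsilon_k,\qquad \epsilon_{k+1}\le\epsilon_k/1000 .$$

By the mean value formula, $c_{k+1}-c_k=-A^{-1}\nabla p_k(c_k)$ for a matrix $A$ with $\|A-I\|\le\delta$. Hence

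$$\|c_{k+1}-c_k+\nabla p_k(c_k)\|\le\frac{\epsilon_k}{99},\qquad 
\|c_l-c_{k+1}\|\le\frac{\epsilon_k}{900}\quad(k<l\le\infty). \tag{11}$$

The sign of $p_k$ will be chosen so that

$$\|c_{k+1}-z_k\|\ge\epsilon_k/2. \tag{12}$$

By (11), it suffices to take $\nabla p_k(c_k)^T(c_k-z_k)\le0$. This is our choice unless another is specified. Together, (11) and (12) give

$$\|c_l-z_k\|\ge\epsilon_k/3\quad(k<l\le\infty),\qquad\text{and so}\qquad e_k\ge\epsilon_k/3. \tag{13}$$

Fix a smooth function $\chi$ on $\mathbb R^r$ that equals $1$ for $\|z\|\le\frac14$ and vanishes for $\|z\|\ge\frac12$.

### 4.2 Methods that use only gradients

*Proof of Part 1* Let $K$ be a large integer, and put

$$\epsilon_i=\exp\big(-2^{i+K}/(i+K)\big)\qquad(i>-K).$$

At step $k$ let $N=k+K$, $Q=\lfloor\frac12\log_2N\rfloor$ and $R=\epsilon_{k-Q-1}/3$. Define $p_k$ by $p_k(0)=0$ and

$$p_k'(z)=\pm\,\epsilon_k\,\chi\Big(\frac{z-c_k}{R}\Big)\prod_{i=\max\{0,k-Q\}}^{k-1}\frac{z-z_i}{c_k-z_i}.$$

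Then $|p_k'(c_k)|=\epsilon_k$. The product vanishes at the last $Q$ points. By (13), the cutoff vanishes at all older points.

On the support of the cutoff, the $i$th factor is bounded by $3R/\epsilon_i$, and its derivative is bounded by $3/\epsilon_i$. Note that $3R/\epsilon_i\ge1$ for $k-Q\le i<k$, including negative $i$. For $q\le Q$, the Leibniz rule therefore bounds the $q$th derivative of $p_k'$ by

$$C_q(Q+1)^qR^{-q}\,\epsilon_k\prod_{i=k-Q}^{k-1}\frac{3R}{\epsilon_i}
\le C_q(Q+1)^q\,3^Q\,\frac{\epsilon_k}{\epsilon_{k-Q}\cdots\epsilon_{k-1}} . \tag{14}$$

For large $K$ we have $N2^{-Q}-Q\ge\sqrt N-Q\ge1$. Hence

$$\ln\frac{\epsilon_k}{\epsilon_{k-Q}\cdots\epsilon_{k-1}}
\le-\frac{2^N}{N}+\frac{2^N(1-2^{-Q})}{N-Q}
=-\,2^N\,\frac{N2^{-Q}-Q}{N(N-Q)}\le-\frac{2^N}{N^2}.$$

Since $Q\to\infty$, the bound (14) applies for each fixed $q$ to all but finitely many $k$, and it is summable. For $q=1$ and large $K$, it applies to every $k$ and its sum is at most $\delta$. Part 1 now follows from (13). □

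### 4.3 Methods that also use function values

In the plane, one affine factor can vanish at two iterates, which allows larger perturbations than on a line. The method may, however, choose two consecutive iterates almost collinear with the minimizer. We show that it can be prevented from doing so twice in succession.

*Proof of Parts 2 and 3* All $p_k$ will be supported in the ball $D=\{\|z\|\le\frac12\}$, and all minimizers will have norm less than $\frac14$. A point $z_k\notin D$ imposes no condition on later perturbations. We replace such a point by its projection onto $D$, which does not increase its distance to $c_\infty$. So we may assume that $z_k\in D$.

*Step 1: polynomials that vanish at the iterates.* Let $\ell_k$ be an affine function with unit gradient $\nu_k$ that vanishes at $z_k$. If $r=2$ and $k\ge1$, we require it to vanish at $z_{k-1}$ too. Once $c_{k+1}$ is known, put

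$$\pi_k(z)=\frac{(c_{k+1}-z_k)^T(z-z_k)}{\|c_{k+1}-z_k\|}.$$

Call $k$ *good* if $|\ell_k(c_{k+1})|\ge\epsilon_k/100$, and *bad* otherwise. If $r=1$, every index is good by (12).

Fix a small $\eta\in(0,10^{-3}]$. Put $U_i=W_i=1$ for $i<0$, and define

$$\epsilon_k=\eta^{k+1}W_{k-1}W_{k-1-r},\qquad 
(U_k,W_k)=\begin{cases}\big(\ell_kU_{k-r},\ \frac{\epsilon_k}{200}W_{k-r}\big)&k\text{ good},\\[1mm]
\big(\pi_kU_{k-1},\ \frac{\epsilon_k}{200}W_{k-1}\big)&k\text{ bad}.\end{cases} \tag{15}$$

Then $W_k\le\epsilon_k\le W_{k-1}$ and $\epsilon_{k+1}\le\eta\epsilon_k$. For $k\ge r$ we also have

$$\epsilon_k\le\eta^{k+1}\epsilon_{k-1}W_{k-1-r}^2\le\eta^r\epsilon_{k-1}\epsilon_{k-r}\le\eta\,\epsilon_{k-r}^2 . \tag{16}$$

The polynomial $U_k$ vanishes at $z_0,\dots,z_k$. Each index $i\le k$ contributes at most one factor to it. By (11) and (12), that factor has modulus at least $\epsilon_i/200$ at $c_l$ for every $l>k$. Hence

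$$|U_k(c_l)|\ge W_k,\qquad \frac{\|\nabla U_k(c_l)\|}{|U_k(c_l)|}\le\frac{201}{\epsilon_k}\qquad(l>k\ge0). \tag{17}$$

*Step 2: the perturbations.* We construct polynomials $P_k$ that vanish with their gradients at $z_0,\dots,z_{k-1}$ and satisfy

$$\|\nabla P_k(c_k)\|\ge\tfrac12W_{k-1}W_{k-1-r}. \tag{18}$$

Let $P_0$ be a linear function with unit gradient. For $k\ge0$, write $c=c_{k+1}$ and

$$P=(\ell_kU_{k-r})\,U_k .$$

Both factors vanish at $z_0,\dots,z_k$, so $P$ and $\nabla P$ vanish there.

Suppose that $k$ is bad, and put $V=U_{k-r}U_k$. By (12) and (17), $\|\nabla V(c)\|/|V(c)|\le3/\epsilon_k$. Since $|\ell_k(c)|<\epsilon_k/100$, we get

$$\nabla P(c)=V(c)(\nu_k+\omega),\qquad\|\omega\|\le0.03 . \tag{19}$$

Thus $P_{k+1}=P$ satisfies (18).

Suppose that $k$ is good. At the point $c$,

$$\nabla P=2\ell_kU_{k-r}^2\Big(\nu_k+\ell_k\frac{\nabla U_{k-r}}{U_{k-r}}\Big).$$

If the second term in the parentheses has norm at most $\frac12$, then $P_{k+1}=P$ again satisfies (18). Otherwise $k\ge r$, and (17) gives $|\ell_k(c)|\ge\epsilon_{k-r}/402$. By (16), $\ell_k(c)^2\ge\epsilon_k/200$. In this case take $P_{k+1}(z)=P(z)\,\nu_k^T(z-c)$. Its gradient at $c$ has norm $P(c)\ge W_kW_{k-r}$.

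Now define

$$p_k=\pm\frac{\epsilon_k}{\|\nabla P_k(c_k)\|}\,\chi P_k .$$

By (15) and (18), the coefficient has modulus at most $2\eta^{k+1}$. The polynomial $P_k$ is a product of at most $2k+1$ affine functions, each with unit gradient and bounded by $1$ on $D$. Hence the derivatives of $p_k$ of order $q$ are bounded by $C_q(k+1)^q\eta^{k+1}$.

For small $\eta$, the convergence and Hessian requirements of Section 4.1 hold. Moreover, $\|c_k\|\le2\eta$, so $\chi=1$ near $c_k$ and $\|\nabla p_k(c_k)\|=\epsilon_k$.

*Step 3: a bad index is followed by a good one.* Let $k$ be bad and $c=c_{k+1}$. We choose the sign of $p_{k+1}$ so that

$$|\ell_{k+1}(c_{k+2})|\ge\epsilon_{k+1}/2. \tag{20}$$

This makes $k+1$ good. It also implies (12) for $k+1$, because $\ell_{k+1}(z_{k+1})=0$.

If $|\ell_{k+1}(c)|\ge2\epsilon_{k+1}$, either sign works by (11). Otherwise, both $\ell_k$ and $\ell_{k+1}$ vanish at $z_k$ and have modulus at most $\epsilon_k/100$ at $c$. By (12), their unit gradients have components of modulus at most $1/50$ along $c-z_k$. Since we are in the plane, $|\nu_k^T\nu_{k+1}|\ge0.99$. By (19),

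$$|\nu_{k+1}^T\nabla p_{k+1}(c)|\ge\frac{0.99-0.03}{1.03}\,\epsilon_{k+1}>0.9\,\epsilon_{k+1}.$$

By (11), one of the two signs gives (20).

*Step 4: the rate.* Put $L_k=-\ln W_k$. By (13), $e_k\ge\exp(-L_k)/3$.

If $r=1$, then (15) gives $L_k=2L_{k-1}+L_{k-2}+O(k+1)$. Hence $L_k=O((1+\sqrt2)^k)$, which proves Part 2.

If $r=2$, then

$$L_k=\begin{cases}L_{k-1}+L_{k-2}+L_{k-3}+O(k+1)&k\text{ good},\\ 2L_{k-1}+L_{k-3}+O(k+1)&k\text{ bad}.\end{cases}$$

Let $\rho=1.98$, and regard negative indices as good. We claim that, for a large constant $K$, we have $L_k\le K\rho^k$ for good $k$ and $L_k\le\frac76K\rho^k$ for bad $k$. No two consecutive indices are bad. The induction step therefore follows from

$$\tfrac76\rho^{-1}+\rho^{-2}+\tfrac76\rho^{-3}<0.995,\qquad 
\rho^{-1}+\tfrac76\rho^{-2}+\rho^{-3}<0.995$$

for good $k$, and from

$$2\rho^{-1}+\tfrac76\rho^{-3}<\tfrac76-0.005$$

for bad $k$. In each case the margin $0.005K\rho^k$ absorbs the term $O(k+1)$. This proves Part 3. □

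### 4.4 Consequences for the local order

The function in Theorem 3 depends on the starting point, whereas the neighbourhood in Definition 3 may depend on the function. The next argument gives one function for a dense set of starting points.

**Corollary 1** *Let $1\le m\le n$. No gradient method is R-quadratic, and no first-order method has an order above $1+\sqrt2$. If $n>m$, no first-order method has an order above $1.98$.*

*Proof* Given a method, we interleave its runs from all starting points in $\mathbb Q^n$. List these points so that each occurs infinitely often. At each entry of the list, let $J$ be the number of points already generated in the other runs. Continue the selected run for at least one step, until its last point $x_k$ satisfies $k\ge4^J$. This point has index $k+J$ in the combined sequence.

The combined sequence is generated by a first-order method, which is a gradient method if the original one is. Apply Theorem 3 to it. We obtain one function $F$ on which every run from $\mathbb Q^n$ satisfies, for infinitely many $k$,

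$$-\ln e_k\le C\,2^k/\sqrt k,\qquad -\ln e_k\le Ck(1+\sqrt2)^k,\qquad\text{or}\qquad -\ln e_k\le Ck\cdot1.98^k,$$

in the three respective cases. This $F$ has a regular efficient solution, and every neighbourhood of that solution meets $\mathbb Q^n$. □

## 5 Methods of nearly optimal order

Let $n=m$. By Lemma 1, it is enough to solve the scalar equation $\phi=0$ along a curve. Along a fixed line, inverse interpolation as in Kung and Traub (1974) gives orders approaching $2$.

Function values give additional information about derivatives along the curve. However, $\phi$ is a derivative in the direction $v$, which is not known in advance at the solution. The following algorithm therefore bends the curve at every step. The new curve still passes through all earlier points of the cycle, and its tangent at the predicted solution is the predicted value of $v$.

**Algorithm 1.** One cycle of the curved interpolation method, for a fixed integer $p\ge2$

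1. (Initialization)

   (a) Given $x_0$, choose a unit vector $\xi$ with $JF(x_0)\xi\in\mathbb R\mathbf 1$, and define $v,\phi,\lambda$ by (1). Put $\Gamma_1(t)=x_0+t\xi$ and $t_0=0$.

   (b) Evaluate $\phi$ at $\Gamma_1(-\phi(x_0))$. Let $t_1$ be the secant iterate for $\phi\circ\Gamma_1$ from the nodes $0$ and $-\phi(x_0)$. Put $x_1=\Gamma_1(t_1)$.

2. (Main loop) For $k=1,\dots,p-1$:

   (a) Interpolate the values $(t_i,v(x_i))$ at the nodes $\phi(x_i)$, $0\le i\le k$, by a polynomial of degree at most $k$. Let $(\hat t,\hat v)$ be its value at zero.

   (b) With $\psi(t)=\prod_{i=0}^k(t-t_i)$, put
   $$\Gamma_{k+1}(t)=\Gamma_k(t)+\frac{\psi(t)}{\psi'(\hat t)}\big(\hat v-\Gamma_k'(\hat t)\big).$$

   (c) Let $S$ be the polynomial of degree at most $2k+1$ that matches $h(t)=\lambda(x_k)^TF(\Gamma_{k+1}(t))$ and its derivative at $t_0,\dots,t_k$. Let $t_{k+1}$ be the real zero of $S'$ nearest to $t_k$, and put $x_{k+1}=\Gamma_{k+1}(t_{k+1})$.

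3. (Restart) Begin the next cycle at $x_p$.

The method stops if it finds an efficient point or if an operation is undefined. Since $\Gamma_{k+1}(t_i)=x_i$, Step 2(c) uses only known values and Jacobians. Thus a cycle costs $p+1$ evaluations.

**Theorem 4** *Let $n=m$. For every $\rho\in(1,1+\sqrt2)$, Algorithm 1 has order $\rho$ if $p$ is large enough. For every $\rho\in(1,2)$, there is a gradient method of order $\rho$.*

*Proof* Consider one cycle started near a regular point $x^*$, and assume that no efficient point is met. All constants depend only on $F$, $x^*$ and $p$. The vector $\xi$ is close to the kernel of $JF(x^*)$, so Lemma 1 applies, and $v(x_0)=\xi$. The error formula for the secant method gives $t_1=O(e_0)$ and $e_1=O(e_0^2)$.

Put $\Pi_k=e_0e_1\cdots e_k$. We prove by induction on $k\ge1$ that the coefficients of $\Gamma_k$ are $O(1)$ and that

$$\begin{gathered}t_i=O(e_0)\quad(i\le k),\qquad e_{i+1}=O(e_0e_i)\quad(i<k),\\
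e_k+\|\Gamma_k'(t_k)-v(x_k)\|=O(\Pi_{k-1}).\end{gathered} \tag{21}$$

These statements hold for $k=1$. Assume them for some $k<p$.

Let $\Gamma$ be any polynomial curve of degree at most $p$ with coefficients $O(1)$ and $\Gamma(t_i)=x_i$ for $i\le k$. Since $x_1=x_0+t_1\xi$, we have $\Gamma'(t)=\xi+O(|t|+e_0)$. Hence $(\phi\circ\Gamma)'\asymp1$ on a fixed interval around zero.

On this interval, $\phi\circ\Gamma$ has a unique zero $t^*$, with $|t_i-t^*|\asymp e_i$, and its inverse has bounded derivatives up to order $p$. The nodes in Step 2(a) are distinct by (21). The Lagrange remainder formula gives

$$|\hat t-t^*|+\|\hat v-v(\Gamma(t^*))\|=O(\Pi_k). \tag{22}$$

First apply (22) to $\Gamma=\Gamma_k$. It gives $\hat t-t_k=O(e_k)$ and $|\hat t-t_i|\asymp e_i$ for $i<k$. Hence $|\psi'(\hat t)|\asymp\Pi_{k-1}$. By (21) and (22), $\hat v-\Gamma_k'(\hat t)=O(\Pi_{k-1})$. The coefficients of $\Gamma_{k+1}$ are therefore $O(1)$.

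We may now apply (22) to $\Gamma=\Gamma_{k+1}$. From here on, $t^*$ refers to this curve, and $\bar x=\Gamma(t^*)$. Since $\Gamma'(\hat t)=\hat v$,

$$\Gamma'(t^*)-v(\bar x)=O(\Pi_k). \tag{23}$$

At $\bar x$ we have $JF(\bar x)v(\bar x)=0$ and $\lambda(\bar x)^TJF(\bar x)=0$. Consequently,

$$h'(t^*)=\big(\lambda(x_k)-\lambda(\bar x)\big)^TJF(\bar x)\big(\Gamma'(t^*)-v(\bar x)\big)=O(e_k\Pi_k)=O(\Pi_{k-1}\Pi_k).$$

The Hermite remainder is $h-S=\psi^2g$, where the divided difference $g$ and its first two derivatives are bounded. Since $\psi(t^*)=O(\Pi_k)$ and $\psi'(t^*)=O(\Pi_{k-1})$, it follows that $S'(t^*)=O(\Pi_{k-1}\Pi_k)$.

For $|t|\le\sqrt{e_0}$, the quantities $\psi(t)$, $\psi'(t)$ and $JF(\Gamma(t))^T\lambda(x_k)$ tend to zero uniformly with $e_0$. On this interval, therefore,

$$S''(t)=\sum_j\lambda_j(x_0)\,\xi^THF_j(x_0)\xi+o(1),$$

which is positive and bounded away from zero. Thus Step 2(c) is well defined, and $t_{k+1}-t^*=O(\Pi_{k-1}\Pi_k)$. We conclude that

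$$e_{k+1}=O(\Pi_{k-1}\Pi_k)=O(e_k\,e_{k-1}^2\cdots e_0^2). \tag{24}$$

Together, (23) and (24) give (21) for $k+1$.

By (24), $e_k=O(e_0^{\beta_k})$, where $\beta_0=1$, $\beta_1=2$ and $\beta_{k+1}=\beta_k+2\sum_{i<k}\beta_i$. Thus $\beta_2=4$ and $\beta_{k+1}=2\beta_k+\beta_{k-1}$ for $k\ge2$. Hence $\beta_p\ge(1+\sqrt2)^{p-1}$.

All points of a cycle lie within $O(e_0)$ of its first point. If the first cycle starts close enough to $x^*$, then all cycles stay in the neighbourhood used above. The method therefore has order $\beta_p^{1/(p+1)}\ge(1+\sqrt2)^{(p-1)/(p+1)}$, which proves the first assertion.

For the second assertion, keep the line $\Gamma_1$ throughout the cycle and put $t_{k+1}=\hat t$. This uses no function values. By (22), $e_{k+1}=O(\Pi_k)$, so $e_p=O(e_0^{2^{p-1}})$. The resulting order $2^{(p-1)/(p+1)}$ tends to $2$. □

## 6 Discussion and conclusion

Theorems 1, 2 and 4 and Corollary 1 establish Table 1. Near a regular efficient solution, the differences of the gradients determine $m-1$ components of the quasi-Newton step to first order. Curvature is needed only in the remaining $n-m+1$ directions.

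If one direction remains, consecutive steps are almost parallel. The more accurate Huang estimate then applies to the next step, and H-BFGS converges R-quadratically. No gradient method can guarantee this, whatever its memory. Further use of function values can raise the order towards $1+\sqrt2$, but not beyond it.

If two or more directions remain, the Huang estimate does not raise the guaranteed order of BFGS. No other modification of the secant equation can guarantee quadratic convergence either, as long as the method is deterministic and evaluates values and gradients at one point per iteration.

These results are local worst-case statements in exact arithmetic, and they do not compare the methods far from the efficient set. Algorithm 1 is intended to prove sharpness, and we have not studied its numerical stability. The constant $1.98$ is not claimed to be optimal. Finding the exact supremum for $n>m$ remains open.
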